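# Towards Reportable LLM Selection: The Price of Equal Split Sizes in Adaptive Benchmarking

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIREN protocol reports the expected fresh-data score of a rule that selects among $K$ frozen artifacts. All of its splits use the same number $m$ of the $M$ benchmark items for selection. We show that this convention forces a trade-off between selecting well and reporting precisely. Among all selectors with worst-case regret at most $\delta$, the best attainable reporting error has order $M^{-1/2}+\log K/(\delta\sqrt{mM})$. This holds for every $\delta$ from the minimax order $\sqrt{\log K/m}$ up to a small constant. The lower bound covers every selector and every estimator, and a temperature-averaged softmax attains it. Unequal split sizes break the trade-off. With up to half of the items used for selection, ordinary softmax on scoring subsets of random size has minimax-order regret and reporting error $O(M^{-1/2})$, for all $K\le e^{\sqrt M}$. All results are finite-sample and allow arbitrary dependence between artifacts.

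## 1 Introduction

Prompt and program search usually ends with a shortlist of artifacts, one of which must be deployed. Choosing an artifact and scoring it on the same benchmark items overstates its quality. Zhang et al. [1] address this winner's curse with SIREN. In each of several splits, a selector turns the mean scores on one subset into deployment weights, and held-out items evaluate those weights. The target is the expected performance of this procedure.

Their theory fixes the shortlist size and a smooth selector, so it does not ask whether the reported procedure selects well. For example, their default softmax at temperature one gives any artifact a weight of at most $e/(e+K-1)$. A sharper selector finds better artifacts, but its performance may be harder to estimate. This suggests a question: **can a selection rule be nearly optimal and still have an error bar that does not grow with the shortlist?**

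Nearby results concern other targets or regimes. Known $M^{-1/2}$ guarantees that are free of $K$ are centered at the data-dependent performance of the weights actually chosen [2, 4]. For the expected performance of a procedure, there are impossibility results for black-box algorithms [5] and sharp rates for a fixed number of candidates [6]. Appendix A gives details.

The answer depends on whether the splits all have the same size. If they do, no selector achieves both goals. The reason is that mean scores at a single sample size cannot distinguish good artifacts from lucky ones. If the sizes vary, softmax achieves both. We call the resulting protocol SPREAD: **S**election-aware **P**rocedure **R**eporting by **E**valuation **A**cross **D**ifferent sizes.

**Key contributions.**

- We prove a lower bound on the product of regret and reporting error for equal split sizes. It assumes no smoothness, symmetry or monotonicity of the selector.
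- We match this bound up to universal constants, which determines the trade-off curve.
- We prove that SPREAD breaks the bound while using no more scoring items in any split.
- We show that rules with access to the individual scoring items face no trade-off at any shortlist size.

## 2 Problem formulation

As in [1], we condition on the completed search. There are $K\ge3$ artifacts, and $L=\log K$. The rows $Z_1,\dots,Z_M\in[0,1]^K$ of the item-by-artifact score table are i.i.d. from an arbitrary law $P$. Write $\mu=\mathbb EZ_1$, $\mu^*=\max_k\mu_k$ and $S_j=j^{-1}\sum_{i\le j}Z_i$. Throughout, the scoring budget satisfies $2\le m\le M/2$.

A *rule* is a measurable map $Q$ from $m$ rows to the probability simplex $\Delta^K$. Its procedure-level target is
$$
\theta_Q(P)=\mathbb E\big[\mu^\top Q(Z_1,\dots,Z_m)\big].
$$
We measure how well it selects and how precisely it can be reported by
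$$
\operatorname{Reg}(Q)=\sup_P\{\mu^*-\theta_Q(P)\},\qquad
\operatorname{Err}(Q)=\inf_{\widehat\theta}\sup_P\|\widehat\theta-\theta_Q(P)\|_2 .
$$
Here $\|\cdot\|_2$ is the root mean square. The infimum is over all estimators based on the $M$ rows, including biased and randomized ones.

A *selector* is a measurable map $g:[0,1]^K\to\Delta^K$. We identify it with the *equal-size rule* $Q=g(S_m)$. When every scoring subset has $m$ items, as in Assumption 1 of [1], SIREN's target $\theta^{\mathrm{RS}\mid\mathcal G}$ equals $\theta_g$. This is true for any number of splits, any overlap between them and any split weights.

Every rule obeys two classical bounds, recalled in Lemma 1:
$$
\operatorname{Reg}(Q)\gtrsim\min\{1,\sqrt{L/m}\},\qquad \operatorname{Err}(Q)\gtrsim M^{-1/2}. \tag{1}
$$
We ask when both can be attained together.

## 3 SPREAD

For an inverse temperature $b>0$, define the softmax weights and the smoothed maximum
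$$
[q_b(s)]_k=\frac{e^{bs_k}}{\sum_le^{bs_l}},\qquad f_b(s)=\frac1b\log\Big(\frac1K\sum_ke^{bs_k}\Big).
$$

### 3.1 Protocol

Put $a=\lfloor m/2\rfloor$ and
$$
w_j=\frac1{\Gamma\sqrt{j+1}}\quad(a\le j<m),\qquad \Gamma=\sum_{j=a}^{m-1}\frac1{\sqrt{j+1}} .
$$
For each split $r=1,\dots,R$, SPREAD takes the following steps. The draws are independent across splits and independent of the data.

1. Draw a size $j_r$ from $w$, and then a uniformly random scoring subset of that size.
2. Compute the mean score vector $\widehat S_r$ on this subset and the mean score vector $\widehat T_r$ on its complement.
3. Form the weights $\widehat q_r=q_{\sqrt{j_rL}}(\widehat S_r)$.

The report is $\widetilde\theta=R^{-1}\sum_r\widehat q_r^\top\widehat T_r$. It is unbiased for the target of the rule
$$
Q^{\rm sp}=\sum_{j=a}^{m-1}w_j\,q_{\sqrt{jL}}(S_j).
$$
SPREAD uses the same score table as SIREN, so it needs no additional model calls.

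### 3.2 Theoretical guarantees

We first determine what equal split sizes can achieve. All proofs are in Appendix B.

**Theorem 1 (Equal-size barrier).** *There are universal constants $c,c_0>0$ such that every selector $g$ with $\operatorname{Reg}(g)\le c_0$ satisfies*
$$
\operatorname{Err}(g)\ \ge\ c\left(\frac1{\sqrt M}+\frac{\log K}{\operatorname{Reg}(g)\sqrt{mM}}\right).
$$
*The same bound holds for the worst-case expected length of any interval that covers $\theta_g(P)$ with probability at least $0.9$ for every $P$.*

The hard instances have two groups of artifacts. In the first, part of the spread in mean scores reflects real quality. In the second, that part is sampling noise with exactly the same law. A shared item effect favors one group over the other. Reversing this effect leaves the law of the selector's input unchanged, on average over instances, and the benchmark cannot reliably detect the reversal. It does, however, change how much of the selected score is luck. A selector with small regret must choose far out in the upper tail, where this change is large.

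**Theorem 2 (Sharpness of the barrier).** *For $\beta>0$, the temperature-averaged selector $g_\beta(s)=\int_0^1q_{u\beta}(s)\,du$ satisfies*
$$
\operatorname{Reg}(g_\beta)\le\sqrt{\frac L{2m}}+\frac L\beta,\qquad
\operatorname{Err}(g_\beta)\le\frac5{\sqrt M}+\frac{\beta}{2\sqrt{mM}} .
$$
*The SIREN estimator with $\lfloor M/m\rfloor$ disjoint scoring subsets attains this error bound. Consequently, for $\sqrt{2L/m}\le\delta\le c_0$ and with universal constants,*
$$
\inf_{g:\ \operatorname{Reg}(g)\le\delta}\operatorname{Err}(g)\ \asymp\ \frac1{\sqrt M}+\frac{\log K}{\delta\sqrt{mM}} . \tag{2}
$$

We next allow the sizes to vary.

**Theorem 3 (Unequal sizes break the barrier).** *SPREAD satisfies $\operatorname{Reg}(Q^{\rm sp})\le3\sqrt{L/m}$. For every $P$,*
$$
\|\widetilde\theta-\theta_{Q^{\rm sp}}(P)\|_2\ \le\ \mathcal E:=\frac4{\sqrt M}+\frac{3\log K}{\sqrt{mM}}+7\sqrt{\frac{\log K}{mR}} . \tag{3}
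$$
*Hence $\widetilde\theta\pm\mathcal E/\sqrt\alpha$ has coverage at least $1-\alpha$. Averaged over the split design $\mathcal G$, the error bound and the coverage also hold for the conditional target $\mathbb E[\widetilde\theta\mid\mathcal G]$.*

With $R\ge(M/m)\log K$ splits, the last term of (3) is $O(M^{-1/2})$. SPREAD then removes the factor $1/\delta$ from (2) while keeping the smallest possible order of regret. For instance, if $m=M/2$, $R\ge\log K$ and $K\le e^{\sqrt M}$, then $\mathcal E\le19/\sqrt M$.

The proof shows that the held-out score at size $j$ is essentially a discrete derivative, in $j$, of a rescaled same-data smoothed maximum. The weights $w_j$ make these derivatives telescope. Two smoothed maxima remain, and each concentrates at a rate free of $K$.

The middle term of (3) matters only when $\log K$ exceeds $\sqrt m$. A rule that is not a mixture of selectors can remove it as well.

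**Proposition 4 (Unrestricted rules).** *For every $K$ there is a rule $Q$ with $\operatorname{Reg}(Q)\le6\sqrt{L/m}$ and $\operatorname{Err}(Q)\le8/\sqrt M$.*

Thus both bounds in (1) are always attainable together. This rule deliberately dilutes its winner to make its performance predictable, so we view it as a theoretical benchmark.

## 4 Comparison of reporting rules

We draw out the consequences through three questions. The comparison is analytical, and we report no experiments. Take $m=M/2$ with $M$ large, $\log K\le\sqrt M$, and held-out sets equal to the complements of the scoring sets.

| Rule | Regret | Reporting error |
|---|---|---|
| Any equal-size selector with optimal regret order | $\asymp\sqrt{\log K/M}$ | $\asymp\sqrt{\log K/M}$ |
| Any equal-size selector with optimal error order | $\gtrsim\log K/\sqrt M$ | $\asymp1/\sqrt M$ |
| SPREAD with $R\ge\log K$ | $\asymp\sqrt{\log K/M}$ | $\asymp1/\sqrt M$ |

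**(RQ1) Does correcting the winner's score improve the worst-case rate?** For a selector in the first row, it does not. The uncorrected report $\max_kS_{M,k}$ is within $\|S_M-\mu\|_\infty+\operatorname{Reg}(g)$ of $\theta_g$, so its error is $O(\sqrt{\log K/M})$. By Theorem 1, no estimator improves on this order.

**(RQ2) Can more splits or a better bootstrap remove the barrier?** They cannot. Neither changes the target $\theta_g$, and Theorem 1 applies to every estimator and every uniformly valid interval.

**(RQ3) Is the barrier only a measurement problem?** It also affects deployment. Let $\bar q=R^{-1}\sum_r\widehat q_r$ be the deployed mixture. The repeated-split estimate is within $1/\sqrt{2M}$ of $\mu^\top\bar q$ in root mean square, as in the proof of Lemma 3. With equal sizes, the true performance $\mu^\top\bar q$ therefore has worst-case standard deviation at least $\operatorname{Err}(g)-1/\sqrt{2M}$ across benchmark pools. Under SPREAD, this standard deviation is $O(M^{-1/2})$.

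## 5 Conclusion

With a common split size, regret and reporting error obey the sharp trade-off (2), whichever selector is used. Varying the size lets ordinary softmax attain both optimal rates for very large shortlists.

These results describe worst-case scaling. The constants in Theorem 1 are very small, so it gives no numerical warning for a shortlist of ten. Its hard instances use fractional scores. The intervals in Theorem 3 are conservative, and we make no claim about bootstrap calibration for SPREAD. It remains open whether the barrier holds for binary scores and how few distinct sizes suffice to break it.

## A Related works

One group of papers studies inference after selection by splitting. SIREN [1] proves a central limit theorem and bootstrap validity for a fixed shortlist and a smooth selector. Zhang, Lee and Lei [2] allow growing $K$ for cross-validated softmax weights with inverse temperature $o(\sqrt M)$, using a data-dependent center. Their goal, shared with Kim and Ramdas [3], is a confidence set for the best candidate. Du et al. [4] give sharp error bars for the realized performance of cross-validated models, and they note that expected performance is a different target. Luo and Barber [5] limit inference on that target for black-box algorithms. Nachum et al. [7] prove lower bounds for the cross-validation estimator in particular.

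Apart from [1], the closest target is that of Shah and Li [6], who study hard selection among independent candidates. Their sharp rates fix the number of candidates. Their mean squared error bound that is uniform in $K$ reads $(m+1)/(4M)$ in our notation, which does not vanish for proportional splits. Our results optimize over the selector, allow dependent candidates, and give the sharp dependence on $K$.

A second group studies trade-offs between decisions and inference. In bandits, the trade-off arises because low regret leaves poor arms undersampled [8, 9]. Here every artifact is scored on every item, so that mechanism is absent. Randomized selective inference [10] trades selection quality for shorter conditional intervals on the selected mean. We know of no earlier lower bound over all selectors for the procedure-level target, and no earlier separation between equal and unequal split sizes.

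A third group supplies ideas used in our upper bounds. The function $f_b$ is the mellowmax of Asadi and Littman [11]. Writing it as an integral over temperatures is thermodynamic integration [12]. The principle that a derivative of a free energy concentrates after averaging over a parameter is familiar from spin glasses [13]. Ito et al. [14] and Gupta et al. [15] express optimism as a derivative of the optimal value with respect to the noise level, under Gaussian or nearly Gaussian noise. Lemma 5 is a distribution-free counterpart in which the subset size sets the noise level. Its leading term resembles a generalized jackknife [16], and Xu et al. [17] use a related square-root rescaling for a fixed leaderboard.

## B Proofs for Section 3

### B.1 Formal setup and standard facts

Lemmas 1 and 2 lead to Theorem 1, and Lemmas 3 and 4 lead to Theorem 2. Lemma 5 is the telescoping identity behind Theorem 3. We use the following standard facts [18, 19].

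**(F1)** Let $\Delta=S_j-\mu$. Each coordinate satisfies $\mathbb Ee^{t\Delta_k}\le e^{t^2/(8j)}$ and $\mathbb P(\pm\Delta_k>x)\le e^{-2jx^2}$ for $x\ge0$. Hence
$$
\mathbb E\max_k\Delta_k\le\sqrt{\frac L{2j}},\qquad \mathbb E\|\Delta\|_\infty^2\le\frac{1+\log2K}{2j}\le\frac{1.44L}j .
$$
For a fixed probability vector $p$, we also have $\|p^\top\Delta\|_2\le1/(2\sqrt j)$.

**(F2)** Suppose a function of $N$ independent variables changes by at most $c$ when one variable is changed. Then its variance is at most $Nc^2/4$.

**(F3)** A U-statistic on $M$ observations with a symmetric kernel $h$ of order $m$ has variance at most $(m/M)\operatorname{Var}h$.

The map $b\mapsto bf_b(s)$ is convex, vanishes at zero, and has derivative $s^\top q_b(s)$. Therefore
$$
\max_ks_k-\frac Lb\ \le\ f_b(s)=\int_0^1s^\top q_{ub}(s)\,du\ \le\ s^\top q_b(s). \tag{4}
$$
Also $\nabla f_b=q_b$, so $f_b$ is 1-Lipschitz in the supremum norm. A *sign* means a uniform variable on $\{\pm1\}$. We use $\tanh x\ge x/2$ on $[0,1]$.

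### B.2 The equal-size barrier

Set $\gamma=1/(2\sqrt M)$ and $\varepsilon=\tanh\gamma$, and define
$$
\Lambda(Q)=\sup\big\{|\theta_Q(P)-\theta_Q(P')|:\ \mathrm{TV}(P^{\otimes M},P'^{\otimes M})\le\tfrac12\big\}.
$$
Let $\eta\in\{\pm1\}$ have mean $\sigma\varepsilon$, where $\sigma=\pm1$. The Kullback–Leibler divergence between its two laws is $2\gamma\varepsilon\le1/(2M)$. By Pinsker's inequality, any two row laws obtained from $\eta$ through a common random map form an admissible pair in $\Lambda$.

**Lemma 1 (Classical bounds).** *For every rule $Q$:*

1. *$\operatorname{Err}(Q)\ge\Lambda(Q)/4$, and every uniformly valid 90% interval has worst-case expected length at least $\Lambda(Q)/4$.*
2. *$\Lambda(Q)\ge\gamma/2$.*
3. *$\operatorname{Reg}(Q)\ge\min\{1/8,\sqrt{L/m}/26\}$.*

*Proof.* For the first claim, take an admissible pair whose targets differ by $D$. Under one of the two laws, any estimator errs by at least $D/2$ with probability at least $1/4$. Under either law, a valid interval contains both targets with probability at least $1-0.1-0.1-0.5=0.3$.

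For the second, give every artifact the score $(1+\eta)/2$. The two targets then differ by $\varepsilon\ge\gamma/2$.

For the third, take independent Bernoulli coordinates of mean $1/2$. Raise a uniformly chosen one by $x=\min\{1/2,\sqrt{L/(40m)}\}$. The mutual information between its index and $m$ rows is at most $4mx^2\le L/10$. By Fano's inequality, it is deployed with probability at most $1/10+\log2/\log3<3/4$. The regret is therefore at least $x/4$. ∎

**Construction.** Fix a selector $g$, and extend it by uniform weights outside $[0,1]^K$. Fix an integer $n\ge2m$. For each artifact $k$, draw the following parameters, all independently:

- a sum $B_k$ of $n-m$ independent signs;
- a sum $F_k$ of $m$ independent signs;
- a sign $t_k$, which gives the artifact's group.

Given these parameters, let $P_\sigma$ be the law of the row with coordinates
$$
\frac12+\frac16\Big(\frac{B_k}m+t_k\eta+\mathbf 1\{t_k=1\}\frac{F_k}m+\mathbf 1\{t_k=-1\}y_k\Big).
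$$
Here $\eta$ and the signs $y_1,\dots,y_K$ are independent and drawn afresh for each row. On the event $G=\{\max_k|B_k|\le m\}$, the scores lie in $[0,1]$, and $(P_+,P_-)$ is an admissible pair.

Now draw $m$ rows and put $X=\sum_{i\le m}\eta_i$ and $Y=|X|$. Let $N_k=F_k$ if $t_k=1$, and $N_k=\sum_{i\le m}y_{ik}$ otherwise. Then
$$
S_{m,k}=\frac12+\frac{V_k}{6m},\qquad V_k=U_k+t_kX,\qquad U_k=B_k+N_k .
$$
Finally, draw an index $\kappa$ from $g(S_m)$. Let $\mathbb E_\sigma$ average over everything, including the parameters. Under this law, all the variables $B_k,N_k,t_k$ and $X$ are independent, and $N_k$ is a sum of $m$ signs. Unmarked probabilities and expectations below refer to $\sigma=+1$. Note that $\mathbb EY^2\le m+m^2\varepsilon^2\le2m$.

**Lemma 2 (Exchanging quality and luck).** *For every selector $g$,*
$$
6\Lambda(g)\ \ge\ \frac1n\,\mathbb E\Big[\tanh(\gamma Y)\,|V_\kappa|\tanh\frac{|V_\kappa|Y}{2n}\Big]-\gamma-\gamma\sqrt{2m}\,\mathbb P(G^c).
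$$

*Proof.* **Step 1: exchange the groups.** The means under $P_\sigma$ satisfy
$$
\begin{aligned}
6m(\mu_k-\tfrac12)&=B_k+\sigma m\varepsilon t_k+\mathbf 1\{t_k=1\}N_k\\
&=V_k-t_k(X-\sigma m\varepsilon)-\mathbf 1\{t_k=-1\}N_k .
\end{aligned}\tag{5}
$$
The map $(t,X)\mapsto(-t,-X)$ leaves $V$ and $G$ unchanged. It therefore carries the law of $(B,N,t,X,\kappa)$ under $\mathbb E_+$ to its law under $\mathbb E_-$. Evaluate the second line of (5) at $k=\kappa$ and subtract the two expectations on $G$. The first two terms cancel, which leaves
$$
6m\Lambda(g)\ \ge\ 6m\,\mathbb E\big[\mathbf 1_G\{\theta_g(P_+)-\theta_g(P_-)\}\big]=\mathbb E[\mathbf 1_Gt_\kappa N_\kappa]. \tag{6}
$$

**Step 2: average over the direction of $X$.** Write $X=\zeta Y$, where $\zeta$ is a fresh sign if $X=0$. Put $e_k=\zeta t_k$. Then $(B,N,e)$ has the same law as $(B,N,t)$ and is independent of $(\zeta,Y)$. Moreover $V=U+Ye$. Since $\mathbb P(X=x)=e^{2\gamma x}\,\mathbb P(X=-x)$,
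$$
\mathbb E[\zeta\mid B,N,e,Y,\kappa]=\tanh(\gamma Y).
$$
Using $|N_\kappa|\le m$ and the independence of $G$ and $Y$, we obtain
$$
\mathbb E[\mathbf 1_Gt_\kappa N_\kappa]\ \ge\ \mathbb E[\tanh(\gamma Y)e_\kappa N_\kappa]-m\gamma\sqrt{2m}\,\mathbb P(G^c). \tag{7}
$$

**Step 3: average over the luck.** The $n$ signs in $U_k$ are exchangeable, so $\mathbb E[N_k\mid U,e,Y,\kappa]=(m/n)U_k$. Also $e_kU_k=e_kV_k-Y$ and $\mathbb E[Y\tanh(\gamma Y)]\le2m\gamma\le n\gamma$. Hence
$$
\mathbb E[\tanh(\gamma Y)e_\kappa N_\kappa]\ \ge\ \frac mn\,\mathbb E[\tanh(\gamma Y)e_\kappa V_\kappa]-m\gamma . \tag{8}
$$

**Step 4: average over the group.** Let $p$ be the mass function of a sum of $n$ signs. Given $Y$, the pairs $(U_k,e_k)$ are independent across $k$. The index $\kappa$ depends on them only through $V$. Thus
$$
\mathbb E[e_k\mid V,Y,\kappa]=\frac{p(V_k-Y)-p(V_k+Y)}{p(V_k-Y)+p(V_k+Y)} .
$$
For $u\in n+2\mathbb Z$ with $0\le u\le n-2$, put $r=(u+1)/(n+1)$. Then
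$$
\frac{p(u)}{p(u+2)}=\frac{n+u+2}{n-u}=\frac{1+r}{1-r}\ge e^{2r}.
$$
So $p(u)\exp\{u^2/(2n+2)\}$ is nonincreasing in $|u|$ on this lattice. For $v,y\ge0$, it follows that $p(v-y)\ge e^{2vy/(n+1)}p(v+y)$. Since $p$ is symmetric and $n+1\le2n$,
$$
V_k\,\mathbb E[e_k\mid V,Y,\kappa]\ \ge\ |V_k|\tanh\frac{|V_k|Y}{2n}. \tag{9}
$$
Combining (6)–(9) and dividing by $m$ proves the lemma. ∎

**Proof of Theorem 1.** Let $A\ge10$ be a large universal constant, fixed below. Set $c_0=1/(26\sqrt{8A})$ and $\delta=26\operatorname{Reg}(g)$. By Lemma 1,
$$
\sqrt{L/m}\le\delta\le1/\sqrt{8A}.
$$
Choose $n=\lceil A\delta^2m^2/L\rceil$, so that $Am\le n\le2A\delta^2m^2/L$. Put
$$
\rho=\sqrt{mL/n}\ \ge\ \frac L{\delta\sqrt{2Am}} .
$$
By Lemma 1, it suffices to show that $\Lambda(g)\ge c'\gamma\rho$ for a universal $c'>0$. If $\rho\le1$, this follows from $\Lambda(g)\ge\gamma/2$. Assume from now on that $\rho>1$. Then $n<mL$, and hence $L>A$.

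*The scores are bounded with high probability.* We have both $m^2/n\ge4L$ and $m^2/n\ge m/L$. Taking the geometric mean gives $m^2/n\ge2\sqrt m$. By Hoeffding's inequality,
$$
\mathbb P(G^c)\le2Ke^{-m^2/(2n)}\le2e^{-m^2/(4n)}\le2\min\{e^{-L},e^{-\sqrt m/2}\}. \tag{10}
$$
In particular, $\sqrt{2m}\,\mathbb P(G^c)\le3$.

*Some artifact is very good.* The fourth moment of a sum of $\ell$ signs is at most $3\ell^2$. By the Paley–Zygmund inequality, the sum has absolute value at least $\sqrt\ell/2$ with probability at least $3/16$. By symmetry, it is at least $\sqrt\ell/2$ with probability at least $3/32$.

Divide the signs in $B_k$ into $j=\lfloor L/5\rfloor\ge L/10$ blocks, each of size at least $n/(4j)$. This is possible because $n-m\ge n/2\ge m\ge L$. Requiring every block sum to be large gives
$$
\mathbb P\big(B_k\ge\sqrt{nj}/4\big)\ge(3/32)^{L/5}\ge K^{-1/2}.
$$
By independence across artifacts,
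$$
\mathbb P\big(\max_kB_k<\sqrt{nL}/13\big)\le e^{-\sqrt K}. \tag{11}
$$

*The selector must choose a high score.* The two lines of (5) show that $V_\kappa\ge\max_kB_k-W$ on $G$, where
$$
W=6m(\mu^*-\mu_\kappa)\mathbf 1_G+2\|N\|_\infty+Y+2m\varepsilon\ \ge0 .
$$
The regret bound applies to each parameter value in $G$. Also $\mathbb E\|N\|_\infty\le\sqrt{2m\log2K}\le2\sqrt{mL}$. Therefore
$$
\mathbb EW\le6m\delta+4\sqrt{mL}+\sqrt{2m}+\sqrt m\le13m\delta\le13\sqrt{nL/A}.
$$
Markov's inequality, (10) and (11) give
$$
\mathbb P\big(V_\kappa<\sqrt{nL}/26\big)\le2e^{-L}+e^{-\sqrt K}+338/\sqrt A .
$$
Since $L>A$, we can fix $A$ so that the right side is at most $1/16$.

*Conclusion.* Relative to the case of unbiased $\eta$, the law of $Y$ has a density proportional to $\cosh(\gamma Y)$. This density is increasing in $Y$, so $\mathbb P(Y\ge\sqrt m/2)\ge3/16$. Hence, with probability at least $1/8$, both $Y\ge\sqrt m/2$ and $V_\kappa\ge\sqrt{nL}/26$. On this event,
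$$
\tanh(\gamma Y)\ge\frac{\gamma\sqrt m}4,\qquad \tanh\frac{|V_\kappa|Y}{2n}\ge\tanh\frac\rho{104}\ge\frac1{208}.
$$
The integrand in Lemma 2 is nonnegative everywhere. For a universal $c_1>0$, we therefore have
$$
6\Lambda(g)\ge c_1\gamma\rho-4\gamma\ge c_1\gamma\rho-8\Lambda(g).
$$
Thus $\Lambda(g)\ge c_1\gamma\rho/14$. ∎

### B.3 Sharpness of the barrier

**Lemma 3 (Disjoint scoring subsets).** *Suppose $\operatorname{sd}(\mu^\top Q)\le s$ for every $P$. Apply $Q$ to $\lfloor M/m\rfloor$ disjoint subsets of size $m$, evaluate each output on the complement of its subset, and average. The result estimates $\theta_Q$ with root mean squared error at most $s\sqrt{2m/M}+1/\sqrt{2M}$.*

*Proof.* Each held-out score equals $\mu^\top\widehat q_r+\widehat q_r^\top(\widehat T_r-\mu)$. The first terms are i.i.d. with mean $\theta_Q$, and there are at least $M/(2m)$ of them. Each second term has root mean square at most $1/(2\sqrt{M-m})\le1/\sqrt{2M}$, by (F1) applied conditionally on $\widehat q_r$. Minkowski's inequality completes the proof. ∎

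**Lemma 4 (Optimism of softmax).** *With $\Delta=S_m-\mu$, every $b>0$ satisfies*
$$
\|q_b(S_m)^\top\Delta\|_2\le\frac b{2m}+\frac{1+\sqrt2}{\sqrt m}.
$$

*Proof.* Let $p=q_b(\mu)$ and $\varphi(t)=\log\sum_kp_ke^{t\Delta_k}$. This function is convex, with $\varphi(0)=0$, $\varphi'(0)=p^\top\Delta$ and $\varphi'(b)=q_b(S_m)^\top\Delta$. For $t=b+\sqrt m$, convexity gives
$$
\varphi'(0)\le\varphi'(b)\le\frac{\varphi(2t)-\varphi(t)}t\le\frac{\varphi(2t)}t-\varphi'(0).
$$
By (F1), $\mathbb Ee^{\varphi(2t)}\le e^{t^2/(2m)}$. So $\xi=(\varphi(2t)-t^2/(2m))_+$ satisfies $\mathbb P(\xi>x)\le e^{-x}$, and hence $\|\xi\|_2\le\sqrt2$. The display now gives
$$
|\varphi'(b)|\le|p^\top\Delta|+\frac t{2m}+\frac\xi t .
$$
Taking root mean squares proves the claim. ∎

**Proof of Theorem 2.** By (4),
$$
\mu^\top g_\beta(S_m)=f_\beta(S_m)-\int_0^1q_{u\beta}(S_m)^\top\Delta\,du .
$$
The first term has mean at least $\mu^*-L/\beta$. The integral is at most $\max_k\Delta_k$. The regret bound follows from (F1).

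By (F2), the first term has standard deviation at most $1/(2\sqrt m)$. Lemma 4 and Minkowski's inequality then give
$$
\operatorname{sd}\big(\mu^\top g_\beta(S_m)\big)\le\frac3{\sqrt m}+\frac\beta{4m}.
$$
Lemma 3 yields the error bound. Taking $\beta=2L/\delta$ proves the upper bound in (2), and Theorem 1 proves the lower bound. ∎

### B.4 Aggregation over unequal splits

Fix $m$ rows. Let $\mathbb E_\pi$ average over their uniformly random ordering $z_1,\dots,z_m$. For this ordering, put $x_j=j^{-1/2}\sum_{i\le j}z_i$ and $p_j=q_{\sqrt L}(x_j)$. Thus $p_j$ is the SPREAD weight vector computed from the first $j$ rows. Define
$$
J_j=\mathbb E_\pi f_{\sqrt L}(x_j),\qquad I_j=\mathbb E_\pi\,p_j^\top z_j,\qquad H_j=\mathbb E_\pi\,p_j^\top z_{j+1},
$$
where $H_j$ is defined for $j<m$. These are the rescaled smoothed maximum, the in-sample score and the held-out score.

**Lemma 5 (Telescoping identity).** *There is an interval of length at most $4.2L/m$, not depending on the rows, that always contains*
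$$
\sum_{j=a}^{m-1}w_jH_j-\frac2\Gamma(J_m-J_a).
$$

*Proof.* Set $\nu_j=\sqrt{j+1}-\sqrt j$ and $c_j=\nu_j\sqrt{j/(j+1)}$. Since $\nu_j\le1/(2\sqrt j)$,
$$
c_j\le\frac1{2\sqrt{j+1}},\qquad 0\le\nu_j-c_j=\frac{\nu_j^2}{\sqrt{j+1}}\le\frac1{4j\sqrt{j+1}} . \tag{12}
$$
The increment of $x_j$ is
$$
d_j=x_{j+1}-x_j=\frac{z_{j+1}}{\sqrt{j+1}}-\frac{c_j}j\sum_{i\le j}z_i .
$$
Its coordinates lie in an interval of length $\ell_j=3/(2\sqrt{j+1})$. By exchangeability, $\mathbb E_\pi\,p_j^\top z_i=I_j$ for every $i\le j$. Using $1/\sqrt{j+1}-c_j=\nu_j$, we get
$$
\mathbb E_\pi\,p_j^\top d_j=\frac{H_j}{\sqrt{j+1}}-c_jI_j,\qquad \mathbb E_\pi\,p_{j+1}^\top d_j=\nu_jI_{j+1}. \tag{13}
$$

Let $\varphi(u)=f_{\sqrt L}(x_j+ud_j)$. Then $\varphi'(0)=p_j^\top d_j$ and $\varphi'(1)=p_{j+1}^\top d_j$. The third derivative is $L$ times the third central moment of the coordinates of $d_j$ under softmax weights. Hence $|\varphi'''|\le L\ell_j^3/4$. The trapezoid rule, applied to $\varphi'$, gives
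$$
\big|2\{\varphi(1)-\varphi(0)\}-\varphi'(0)-\varphi'(1)\big|\le\frac{L\ell_j^3}{24}=\frac{9L}{64(j+1)^{3/2}} .
$$
Averaging over orderings and using (13),
$$
\frac{H_j}{\sqrt{j+1}}=2(J_{j+1}-J_j)+c_jI_j-\nu_jI_{j+1}+r_j,\qquad |r_j|\le\frac{9L}{64(j+1)^{3/2}} .
$$

Sum over $a\le j<m$. The $J$ terms telescope, and the in-sample terms become
$$
c_aI_a-\sum_{j=a+1}^{m-1}(\nu_{j-1}-c_j)I_j-\nu_{m-1}I_m .
$$
Here $\nu_{j-1}\ge\nu_j\ge c_j$, and every $I_j$ lies in $[0,1]$. By (12), this expression ranges within an interval of length
$$
2c_a+\sum_{j=a}^{m-1}(\nu_j-c_j)\le\frac1{\sqrt{a+1}}+\frac\Gamma{4a}.
$$
Also $\sum_j|r_j|\le9L\Gamma/(64(a+1))$. Divide by $\Gamma$, and use $\Gamma\ge\sqrt m/2$, $a+1\ge m/2$, $a\ge m/3$ and $L\ge1$. The total length is at most
$$
\frac{2\sqrt2+3/4+9L/16}m\le\frac{4.2L}m. \qquad ∎
$$

**Proof of Theorem 3.** *Regret.* Let $k^*$ be a best artifact and $\Delta=S_j-\mu$. By (4),
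$$
0\le\mu^*-\mu^\top q_{\sqrt{jL}}(S_j)\le\sqrt{L/j}+\max_k\Delta_k-\Delta_{k^*}. \tag{14}
$$
By (F1), the expectation is at most $(1+2^{-1/2})\sqrt{L/j}$. Since $j\ge m/3$, this is at most $3\sqrt{L/m}$.

*Variation from the items.* Let $h=\sum_jw_jH_j$, which is a symmetric function of $m$ rows. The conditional mean $\mathbb E[\widetilde\theta\mid Z_1,\dots,Z_M]$ is the U-statistic with kernel $h$. Indeed, both quantities average over a size drawn from $w$, a uniform subset of that size, and a uniform item outside the subset.

A given row is among the first $j$ with probability $j/m$. In that case, changing it moves $x_j$ by at most $j^{-1/2}$ in the supremum norm. So changing one row changes $J_j$ by at most $\sqrt j/m$. By (F2) and Lemma 5,
$$
\operatorname{sd}(h)\le\frac{\sqrt m+\sqrt a}{\Gamma\sqrt m}+\frac{2.1L}m\le\frac4{\sqrt m}+\frac{3L}m .
$$
Fact (F3) now gives the first two terms of (3).

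*Variation from the splits.* Given the data, the $R$ held-out scores are i.i.d. Therefore
$$
\big\|\widetilde\theta-\mathbb E[\widetilde\theta\mid Z_1,\dots,Z_M]\big\|_2\le R^{-1/2}\,\|\widehat q_1^\top\widehat T_1-\mu^*\|_2 .
$$
Condition on $j_1=j$. By (14) and (F1), the norm on the right is at most
$$
\sqrt{L/j}+2.4\sqrt{L/j}+\frac1{2\sqrt{M-j}}\le4\sqrt{L/j}\le7\sqrt{L/m}.
$$
This proves (3).

The bound for the conditional target follows from $\mathbb E\operatorname{Var}(\widetilde\theta\mid\mathcal G)\le\operatorname{Var}\widetilde\theta$. Both coverage statements follow from Chebyshev's inequality. ∎

### B.5 Unrestricted rules

**Proof of Proposition 4.** Let $S$ and $S'$ be the mean score vectors on two disjoint blocks of $a=\lfloor m/2\rfloor$ scoring items. Let $\kappa$ maximize $S_k$, and put
$$
t=S_\kappa-\sqrt{L/(2a)},\qquad y=S'_\kappa,\qquad u=K^{-1}\textstyle\sum_kS'_k .
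$$
The rule deploys $\kappa$ with probability $p$ and a uniformly random artifact otherwise, where
$$
p=\begin{cases}0,&t\le u,\\ (t-u)/(y-u),&u<t\le y,\\ 1,&t>\max(u,y).\end{cases}
$$
In all three cases, $|py+(1-p)u-\max(t,u)|\le(t-y)_+$.

Write $\bar\mu=K^{-1}\sum_k\mu_k$ and $\xi=\big(\max_k(S_k-\mu_k)-\sqrt{L/(2a)}\big)_+$. Then $(t-y)_+\le\xi+|y-\mu_\kappa|$. Since $\mu^\top Q=p\mu_\kappa+(1-p)\bar\mu$,
$$
|\mu^\top Q-\max(t,u)|\le2|y-\mu_\kappa|+|u-\bar\mu|+\xi .
$$
A union bound gives $\mathbb P(\xi>x)\le e^{-2ax^2}$, so $\|\xi\|_2\le1/\sqrt{2a}$. The index $\kappa$ is independent of $S'$. By (F1), the right side therefore has root mean square at most $2.21/\sqrt a$.

By (F2), $\operatorname{sd}(\max(t,u))\le1/\sqrt{2a}$. Also $\mathbb E\max(t,u)\ge\mathbb Et\ge\mu^*-\sqrt{L/(2a)}$. Using $a\ge m/3$ and $L\ge1$, we conclude that
$$
\operatorname{sd}(\mu^\top Q)\le5.1/\sqrt m,\qquad \operatorname{Reg}(Q)\le5.1\sqrt{L/m}.
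$$
Lemma 3 then gives $\operatorname{Err}(Q)\le8/\sqrt M$. ∎
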